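\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ak}{A^{(k)}}
\newcommand{\Athr}{A^{\mathsf{thr}}}
\newcommand{\wmin}{w_{\mathsf{min}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\let\tilde\widetilde
\allowdisplaybreaks

\title{Clustering Mixtures of Discrete Distributions: Plain SVD Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest spectral clustering method replaces the data matrix by its best rank-$k$ approximation and groups nearby rows. Existing guarantees for general block models modify this method, for example by splitting the data, and Vu \cite{vu} asked whether it works unmodified. We prove that it exactly recovers every stochastic block model that satisfies McSherry's separation condition \cite{mcsherry}, up to a polylogarithmic factor. We assume nothing about the rank or the eigenvalue gaps of the probability matrix, and we allow sparse graphs and polynomially many clusters of unequal sizes. The factor $k$ in McSherry's condition is necessary for the rank-$k$ projection to separate the clusters, and it disappears if the singular values are thresholded instead. We give corresponding guarantees for bipartite block models and for arbitrary mixtures of Bernoulli product distributions.
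\end{abstract}

\section{Introduction}

Stochastic block models (SBMs) are the standard test case for clustering algorithms on networks \cite{holland}. The $N$ vertices of a graph are divided into $k$ hidden clusters, and edges appear independently with probabilities determined by the clusters of their endpoints. The bipartite model (B-SBM) has two kinds of vertices, such as users and items. Reading each left vertex as a binary vector turns it into a mixture of discrete distributions.

In all these models, the method one tries first is \emph{plain SVD}: compute the best rank-$k$ approximation of the data, and cluster its rows by distance. It is hard to analyze because the projection depends on the noise it is meant to remove. Moreover, $k$ well-separated means can span far fewer than $k$ dimensions. Most of the retained singular vectors are then produced by the noise, and perturbation theory says nothing about them. If one of them concentrates on a single row, that row is not denoised.

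We show that plain SVD nevertheless succeeds. Let $s$ be the size of the smallest cluster, $\sigma^2$ an upper bound on the edge probabilities, and $\Delta$ the smallest distance between the mean rows of two clusters. In every SBM, plain SVD recovers all clusters once
\begin{equation}\label{eq:sep}
\Delta^2\ge\tilde\Omega\big(k\sigma^2N/s\big).
\end{equation}
We also construct SBMs with $\Delta^2\asymp k\sigma^2N/s$ in which the projection does not separate the clusters. The upper bound comes from a row-wise error estimate for truncated SVD that needs no spectral gap (Theorem~\ref{thm:main}).

\subsection{Related Work}

McSherry \cite{mcsherry} proved exact recovery under $\Delta^2\gtrsim k\sigma^2(N/s+\log N)$, using data splitting and a combinatorial projection. His $\sigma^2$ bounds the variances, which agrees with our convention up to a factor $2$ when the probabilities are at most $1/2$. Mitra \cite{mitra} gave a simpler algorithm that splits the rows, runs $k$-means on each projected half, and uses the resulting centers to label the other half. Neumann \cite{neumann} applied it to the B-SBM. Seif and Chen \cite{seif}, whose note is our starting point, showed that it succeeds there under \eqref{eq:sep}. Vu \cite{vu} removed the factor $k$ from the main term with another splitting algorithm, and left the analysis of plain SVD open.

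Mao and Zhang \cite{mao} answered Vu's question for the symmetric SBM, which has two edge probabilities and balanced clusters; see also \cite{mukherjee}. In that model all $k$ signal eigenvalues lie above the noise. Entrywise eigenvector analyses \cite{abbe,cai} also need a spectral gap, and the recent bipartite result \cite{qing} assumes a connectivity matrix of full row rank. For isotropic Gaussian noise, L\"offler, Zhang and Zhou \cite{loffler} avoid a gap through rotation invariance, which discrete data lack. To our knowledge, the question remained open for general SBMs.

Our proof borrows from random matrix theory. Schur complements, the Ward identity and induction on the spectral scale are standard in local laws \cite{bgk}. The matrix $F$ in Section~\ref{sec:smooth}, and the use of its norm to obtain an $\ell_2$ bound, come from the work of Ajanki, Erd\H{o}s and Kr\"uger on the deterministic Dyson equation \cite{qve}. Their local law \cite{aek} requires regularity of the variance profile, which general block models do not have. We therefore bound $F$ for the random resolvent itself and never solve the Dyson equation. Working with polylogarithmically many coordinates at a time is in the spirit of Rudelson and Vershynin \cite{rv}.

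\section{Setup}

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, and $X(i)$ is row $i$ of $X$. The dimension $N$ is large, and $L=\lceil\log^3N\rceil$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, while $\tilde O,\tilde\Omega$ hide a fixed power of $\log N$. \emph{High probability} means $1-O(N^{-10})$, and \emph{overwhelming probability} means $1-e^{-\Omega(L)}$. The latter survives union bounds over $N^{O(\log N)}$ events.

\paragraph{(a) The general model:}
$A\in[0,1]^{N\times N}$ is symmetric, with independent entries on and above the diagonal. The indices are partitioned into \emph{classes}, possibly singletons, and indices in the same class are called \emph{twins}. There are symmetric matrices $M\in[0,1]^{N\times N}$ and $\nu\in[0,\sigma^2]^{N\times N}$, constant on each product of two classes, such that
\[
\E A_{ab}=M_{ab},\qquad \operatorname{Var}A_{ab}=\nu_{ab}\qquad(a\ne b).
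\]
We assume $\sigma\le1$ and $\operatorname{rank}M\le k$, where $1\le k\le N$. The noise is $W=A-M$.

\paragraph{(b) Special cases --- SBMs, mixtures and B-SBMs:}
In an \emph{SBM}, $A$ is the adjacency matrix and the classes are the $k$ clusters. The edge probabilities between clusters are arbitrary numbers in $[0,\sigma^2]$.

In a \emph{mixture}, the rows of $X\in\{0,1\}^{m\times n}$ are drawn independently from $k$ Bernoulli product distributions with means $\mu_1,\dots,\mu_k\in[0,\sigma^2]^n$. Each distribution supplies a cluster of at least $\wmin m$ rows. We put $N=m+n$ and $A=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. The classes are the row clusters and the maximal sets of columns on which every $\mu_r$ is constant. A rank-$k$ SVD of $X$ is a block of a rank-$2k$ SVD of $A$, so the general model applies with $2k$ in place of $k$.

A \emph{B-SBM} is a mixture in which $\mu_r$ equals $p$ on a set $V_r$ and $q$ elsewhere.

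In each case, $\Delta$ is the minimum distance between the rows of $M$ belonging to two different clusters. For the B-SBM, $\Delta^2=(p-q)^2\Delta_V$ with $\Delta_V=\min_{r\ne r'}|V_r\triangle V_{r'}|$.

\section{The plain SVD algorithm}

\underline{Projection:} Let $\Ak=AP$, where $P$ projects onto $k$ eigenvectors of $A$ whose eigenvalues have the largest moduli. Ties are broken arbitrarily, and $\lambda_k$ denotes the $k$-th largest modulus. We also study the thresholded variant
\[
\Athr=A\,\one(|A|\ge\theta_1),\qquad\theta_1=L\sigma\sqrt N .
\]

\underline{Grouping:} A matrix \emph{separates the clusters} if every distance between two rows from the same cluster is smaller than every distance between two rows from different clusters. In that case a distance threshold recovers the clusters, and so does the single linkage rule in Algorithm~\ref{alg:svd}.

\begin{algorithm}
\caption{Plain SVD}\label{alg:svd}
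\begin{algorithmic}[1]
\STATE \textbf{Input:} the data matrix and the number of clusters $k$
\STATE Replace the matrix by its best rank-$k$ approximation
\STATE Build a minimum spanning tree on its rows and delete the $k-1$ longest edges
\STATE \textbf{Output:} the $k$ connected components
\end{algorithmic}
\end{algorithm}

\section{Main results}

\subsection{The general case}

\begin{thm}[General case]\label{thm:main}
Let $i$ belong to a class $S$ of size at least $s$, where $s\sigma^2\ge L^{30}$. The following hold with overwhelming probability.
\begin{enumerate}
\item[(a)] With no assumption on the other classes,
\[
\|\Ak(i)-M(i)\|^2\le\tilde O\Big((k\sigma^2+1)\frac Ns\Big),\qquad
\|\Athr(i)-M(i)\|^2\le\tilde O\Big(\sigma^2\frac Ns+k\sigma^2+1\Big).
\]
\item[(b)] If every class has size at least $t$, where $t\le s$ and $t\sigma^2\ge L^{30}$, then
\[
\|\Ak(i)-M(i)\|^2\le\tilde O\Big(k\sigma^2\frac Ns\Big),\qquad
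\|\Athr(i)-M(i)\|^2\le\tilde O\Big(\sigma^2\frac Ns+k\sigma^2\Big).
\]
The first of these two bounds is asserted on the event $\lambda_k^2\ge L^{30}N/t$.
\end{enumerate}
\end{thm}

\begin{remark}
The event in (b) is not a gap condition. It can be met by noise eigenvalues, and in an SBM we will deduce it from \eqref{eq:sep} whenever (a) does not already suffice. If there is a gap, in the sense that the $k$-th singular value of $M$ exceeds $2\theta_1$, then $\Ak=\Athr$ with overwhelming probability. The stronger bound then recovers the result of \cite{mao} up to logarithms. The hidden factor is $O(L^{30})$, and we have not optimized it.
\end{remark}

The proof rests on three lemmas. To treat both parts together, put $t=s$ and $\chi=1$ in case (a), and $\chi=\sigma^2$ in case (b). Set
\[
\kappa=k\sigma^2+\chi,\qquad \eps=L^{-10},\qquad\theta_0=L^{15}\sqrt{N/t}\le\theta_1,\qquad\Gamma(z)=\frac{2L^3\sqrt{N/s}}{|z|}.
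\]
Let $\Bc$ be the complex column space of $M$. It has dimension at most $k$, and its vectors are constant on classes. For $z=E+\ii\eta$, with \emph{height} $\eta>0$, define
\[
G=(W-z)^{-1},\quad c_a=z+\sum_b\nu_{ab}G_{bb},\quad\Kc=G\Bc,\quad\Lambda=\max\{\|v\|_\infty^2:v\in\Kc,\ \|v\|\le1\}.
\]
A \emph{minor} is a principal submatrix of $W$ obtained by deleting $O(L^2)$ indices. The same four objects are defined for a minor by restricting $\nu$ and $\Bc$ to its indices.

In each lemma, $z$ is fixed with $|z|\ge\theta_0$ and $\eta\ge N^{-5}$, and the conclusion holds with overwhelming probability, uniformly in $z$.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $\rho=\eps+\chi/\eta$. For $W$, and for any fixed minor,
\begin{equation}\label{eq:smooth}
\max_{a,b}|G_{ab}|\le\rho,\qquad\sum_b\nu_{ab}|G_{bb}|^2\lesssim\rho|c_a|\quad\text{for all }a,
\end{equation}
and $\Lambda\lesssim\kappa$.
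\end{lem}

\begin{lem}[No resonance]\label{lem:res}
Suppose $|z|\le N^{10}$ and $\eta\ge L^{20}\chi\Gamma(z)$. For every pair $T\subset S$ there is a scalar $c$ with
\[
|c|\ge1/\Gamma(z),\qquad\|(G_{TT})^{-1}+cI\|\le|c|/10 .
\]
In particular, $|G_{ii}|\le2\Gamma(z)$.
\end{lem}

\begin{lem}[Signal]\label{lem:signal}
Let $w=We_i$. Then $|w^\top((A-z)^{-1}-G)w|\lesssim B/\eta$, where
\[
B=\begin{cases}
L^8\kappa N/s&\text{if }|z|<\theta_1\text{ and }\eta\ge L^{20}\kappa\Gamma(z),\\
L^2(\kappa+\sigma^2N/s)&\text{if }|z|\ge\theta_1.
\end{cases}
\]
\end{lem}

\begin{remark}
Lemma~\ref{lem:smooth} controls the fluctuations caused by sparsity. Lemma~\ref{lem:res} prevents noise eigenvectors from concentrating on $i$: if the resolvent were large at $i$, it would be large at all twins of $i$, and there are too many of them. Lemma~\ref{lem:signal} shows that adding $M$ moves little of the spectral mass of $w$ across any level, whatever the eigenvalues of $M$ are. Section~\ref{sec:main} combines the lemmas.
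\end{remark}

\subsection{Implications for SBMs, mixtures and B-SBMs}

\begin{cor}[Exact clustering]\label{cor}
Algorithm~\ref{alg:svd} recovers the clusters exactly with high probability in each of the following cases.
\begin{enumerate}
\item[(i)] Any SBM with clusters of size at least $s$ and $\Delta^2\ge\tilde\Omega(k\sigma^2N/s)$.
\item[(ii)] Any mixture with $\Delta^2\ge\tilde\Omega\big((k\sigma^2+1)\frac{m+n}{\wmin m}\big)$.
\item[(iii)] Any mixture with $\Delta^2\ge\tilde\Omega\big(k\sigma^2\frac{m+n}{\wmin m}\big)$ whose column classes have size at least $t$, provided that $t\ge\wmin m/k$ or $\max_r\|\mu_r\|_1\ge\tilde\Omega(N/t)$. For a B-SBM the separation condition reads
\[
\frac{(p-q)^2}{\sigma^2}\ge\tilde\Omega\bigg(\frac{k(m+n)}{\wmin m\Delta_V}\bigg).
\]
\end{enumerate}
With $\Athr$ in place of the rank-$k$ approximation, $\Delta^2\ge\tilde\Omega(\sigma^2N/s)$ suffices for any SBM, and $\Delta^2\ge\tilde\Omega\big(\sigma^2\frac{m+n}{\wmin m}+1\big)$ suffices for any mixture.
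\end{cor}

\begin{proof}
Put $s=\wmin m$ for mixtures. Since $\Delta^2\le N\sigma^4$, each hypothesis implies $s\sigma^2\ge L^{30}$. It suffices to show that every clustered row has error less than $\Delta/4$, since the clusters are then separated. This follows directly from Theorem~\ref{thm:main} for (ii), for the statements about $\Athr$ (as $k\le N/s$), and for (i) and (iii) when $\sigma^2>1/2$.

Suppose $\sigma^2\le1/2$. Take $t=s$ in (i), and replace $t$ by $\min(s,t)$ in (iii). Let $d$ be the largest row sum of $M$ over the clusters. We have $\Delta^2\le2\sigma^2d$, so the hypotheses give $d\ge L^{31}(kN/s+N/t)$. As $d\le N\sigma^2$, they also give $t\sigma^2\ge L^{30}$ and $s\ge4k$.

Choose $k$ disjoint pairs of indices in a cluster attaining $d$. Let the rows of $Y$ be the differences of the paired rows of $A$, restricted to the columns outside the pairs. The columns of $Y$ are independent, have squared norm at most $k$, and satisfy $\E YY^\top\succeq(d-2k)I$. The matrix Chernoff bound \cite{tropp} gives $YY^\top\succeq(d/2)I$, and hence
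\begin{equation}\label{eq:lamk}
\lambda_k^2\ge d/4,
\end{equation}
except with probability $ke^{-\Omega(d/k)}$. For mixtures, use $2k$ in place of $k$. Theorem~\ref{thm:main}(b) now applies.
\end{proof}

The condition in (iii) is the one obtained in \cite{seif} for Mitra's algorithm. Our last result shows that the factor $k$ in (i) cannot be removed, even for equal cluster sizes.

\begin{thm}[Tightness]\label{thm:lower}
Let $k$ divide $N$ and exceed a large constant, and let $k^4(\log N)/N\le\sigma^2\le1/2$. There is an SBM with $k$ clusters of size $s=N/k$ and $\Delta^2\asymp k\sigma^2N/s$ for which, with high probability, $\Ak$ does not separate the clusters.
\end{thm}

Theorem~\ref{thm:lower} concerns the rank-$k$ projection only. We do not claim that our conditions are optimal among all algorithms, or that the additive $1$ in (ii) has the best possible form.

\section{Proofs}

\subsection{Preliminaries}

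Everything here applies to $W$ and to its minors. By the matrix Bernstein inequality \cite{tropp}, $\|W\|\le\theta_1/10$ with overwhelming probability.

\medskip\noindent\underline{Changing the height:} The Ward identity states that $\|Ge_a\|^2=\im G_{aa}/\eta$. It gives $|\partial_\eta G_{aa}|\le\im G_{aa}/\eta$ and $|\partial_\eta c_a|\le\im c_a/\eta$. Hence, for $x\ge1$,
\begin{equation}\label{eq:harnack}
\text{changing $\eta$ by a factor $x$ changes $|G_{aa}|$, $\im G_{aa}$ and $|c_a|$ by a factor at most $x$.}
\end{equation}
Put $H_a=(|W-z|^{-1})_{aa}$. By the spectral theorem,
\begin{equation}\label{eq:vertical}
|G_{ab}|^2\le H_aH_b,\qquad H_a\lesssim\sum_{j\ge0}\im G_{aa}(E+\ii2^j\eta).
\end{equation}
For the second bound, compare $1/|x-z|$ with the term in which $2^j\eta\asymp|x-z|$.

\medskip\noindent\underline{Removing twins:} Let $T$ be a set of at most $2L$ twins. We write $R$ for the resolvent with $T$ deleted, padded with zeros when needed. We also write $\Xi=W_{TT^c}$, with rows $\xi_j$, and
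\[
\Psi=G_{\cdot T},\qquad\nu_b=\nu_{jb}\quad(j\in T),\qquad c=z+\sum_{b\notin T}\nu_bR_{bb}.
\]
Thus $c$ is the quantity $c_a$ of the minor, for any remaining twin $a$. The $\xi_j$ are independent of each other and of $R$. Block inversion gives, with $G_{TT}^{-1}=(G_{TT})^{-1}$,
\[
G_{TT}^{-1}=W_{TT}-z-\Xi R\Xi^\top,\qquad G_{T^cT}=-R\Xi^\top G_{TT},\qquad G-R=\Psi G_{TT}^{-1}\Psi^\top .
\]
Consequently, if $\|G_{TT}^{-1}\|\le2|c|$, then for $j\in T$,
\begin{equation}\label{eq:ids}
\|R\Xi^\top\|^2\le2|c|/\eta,\qquad\|R\Xi^\top\|\le2|c|\|\Psi\|_\Fr,\qquad|c_j-c|\le2\sigma^2|c|\|\Psi\|_\Fr^2 .
\end{equation}
The first bound uses $\im(-G_{TT}^{-1})=\eta I+\eta\,\Xi R^*R\Xi^\top$.

\medskip\noindent\underline{Concentration:} Let $\xi$ be a row of $\Xi$, and let $y_b\in\mathbb C^N$ be independent of $\xi$. The matrix Bernstein inequality gives, with overwhelming probability,
\begin{equation}\label{eq:bern}
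\Big\|\sum_b\xi(b)y_b\Big\|\le L\Big[\Big(\sum_b\nu_b\|y_b\|^2\Big)^{1/2}+\max_b\|y_b\|\Big].
\end{equation}
We claim that, with overwhelming probability, if the minor with $T$ deleted satisfies \eqref{eq:smooth}, then
\begin{equation}\label{eq:schur}
\|G_{TT}^{-1}+cI\|\lesssim L^3\big(\sqrt{\rho|c|}+\rho+1\big).
\end{equation}
Indeed, the Ward identity and $\sigma^2/\eta\le\rho$ give $\sum_{a,b}\nu_a\nu_b|R_{ab}|^2\le\rho|c|$ and $\sigma\|Re_b\|\le\rho$. Put $\delta=\sqrt{\rho|c|}+\rho$, and let $\xi'$ be another row or an independent copy of $\xi$. By \eqref{eq:bern},
\[
\Big(\sum_a\nu_a|(R\xi')_a|^2\Big)^{1/2}\le L\delta,\qquad\|R\xi'\|_\infty\le2L\rho .
\]
One more application gives $|\xi^\top R\xi'|\lesssim L^2\delta$. The same argument works with the diagonal of $R$ removed.

The decoupling theorem of \cite{decouple} states that, for an absolute constant $C$,
\[
\Pr\Big(\Big|\sum_{a\ne b}R_{ab}\xi(a)\xi(b)\Big|\ge x\Big)\le C\Pr\Big(\Big|\sum_{a\ne b}R_{ab}\xi(a)\xi'(b)\Big|\ge x/C\Big)
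\]
when $\xi'$ is an independent copy of $\xi$. Finally, Bernstein's inequality and \eqref{eq:smooth} give $|\sum_bR_{bb}(\xi(b)^2-\nu_b)|\lesssim L\delta$. Every entry of $G_{TT}^{-1}+cI$ is therefore $O(L^2\delta+1)$, which proves \eqref{eq:schur}.

\medskip\noindent\underline{Anti-concentration:} With overwhelming probability, if $|T|\ge L$, then
\begin{equation}\label{eq:anti}
\sum_b\nu_b\min(\|Re_b\|^2,\tau)<\tau\qquad\text{for every }\tau>8\|R\Xi^\top\|^2 .
\end{equation}
To see this, condition on $R$. Let $\vartheta\ge0$ be the largest number with $\sum_b\nu_b\min(\|Re_b\|^2,\vartheta)\ge\vartheta$. We may assume $\vartheta>0$. Let $\zeta$ be the difference of $\xi_j$ and an independent copy, and put $Z=\sum_b\zeta_b^2\min(\|Re_b\|^2,\vartheta)$. Then $\E Z\ge2\vartheta$ and $\operatorname{Var}Z\le4\vartheta\,\E Z$. By the Paley--Zygmund inequality, $Z\ge\vartheta$ with probability at least $1/12$.

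Given the moduli $|\zeta_b|$, the signs of $\zeta$ are independent and uniform. So $\|R\zeta\|^2$ has conditional mean at least $Z$, and second moment at most three times its squared mean. It is therefore at least $Z/2$ with conditional probability at least $1/12$. By the triangle inequality, $\|R\xi_j\|^2\ge\vartheta/8$ with probability at least $1/288$. The rows are independent, so $8\|R\Xi^\top\|^2\ge\vartheta$ with overwhelming probability. This is \eqref{eq:anti}.

\medskip\noindent\underline{Comparing two twins:} Let $T=\{a,b\}$. Write $\Kc'$ and $\Lambda'$ for the objects of the minor, and let $\omega=\|\Xi P_{\Kc'}\|$, where $P_{\Kc'}$ is the orthogonal projection onto $\Kc'$. This projection has trace at most $k$ and diagonal entries at most $\Lambda'$. By \eqref{eq:bern}, with overwhelming probability,
\begin{equation}\label{eq:omega}
\omega^2\lesssim L^2(k\sigma^2+\Lambda').
\end{equation}
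Suppose that a scalar $c\ne0$ satisfies
\begin{equation}\label{eq:cond}
\|G_{TT}^{-1}+cI\|\le|c|/10,\qquad\omega\|R\Xi^\top\|\le|c|/10 .
\end{equation}
By \eqref{eq:ids}, the second condition follows from the first if $\omega^2\le\eta|c|/200$. We claim that every unit vector $v\in\Kc$ then satisfies
\begin{equation}\label{eq:twin}
|v_a|\le2|v_b|+2\omega/|c| .
\end{equation}
Put $u=(W-z)v\in\Bc$ and $\tilde v=Ru_{T^c}\in\Kc'$. The two blocks of this equation give
\begin{equation}\label{eq:vt}
\tilde v=v_{T^c}+R\Xi^\top v_T,\qquad G_{TT}^{-1}v_T=u_T-\Xi\tilde v .
\end{equation}
The first identity yields $\|\Xi\tilde v\|\le\omega+|c|\|v_T\|/10$. Since $u_a=u_b$, subtracting the coordinates of the second yields $|v_a-v_b|\le\sqrt2(\omega/|c|+\|v_T\|/5)$. This implies \eqref{eq:twin}.

\subsection{Proof of Lemma \ref{lem:smooth} (Smoothing)}\label{sec:smooth}

In case (a), the lemma follows from $\|G\|\le1/\eta$, $|G_{bb}|^2\le\im G_{bb}/\eta$ and $\Lambda\le1$. Consider case (b). Since $t\ge L^{30}$, every class of every minor has size at least $t/2$. In Steps 1 and 2 we assume $\eta\ge L^{10}\sigma^2$, so that $\sigma^2/\eta\le\eps$.

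\medskip\noindent\underline{Step 1: an inductive hypothesis:} Put $g_a=1/|c_a|$, which is constant on classes, and $F_{ab}=g_a\nu_{ab}g_b$. The hypothesis is
\begin{equation}\tag{H}\label{eq:H}
|c_aG_{aa}+1|\le1/2\quad\text{for all }a,\qquad\|F\|\le L^2 .
\end{equation}
Under \eqref{eq:H}, the definition of $c_a$ gives $|z|g_a\le1+\frac32(F\one)_a$. Hence
\[
\|g\|\le2L^2\sqrt N/\theta_0=2L^{-13}\sqrt t .
\]
Both $g$ and $Fg$ are constant on classes, so $g_a\lesssim L^{-13}$ and $(Fg)_a\lesssim L^{-11}$. Note also that $\sum_b\nu_{ab}g_b^2=|c_a|(Fg)_a$.

Now suppose that \eqref{eq:H} holds at the heights $2\eta,4\eta,\dots$. By \eqref{eq:harnack} and \eqref{eq:vertical}, at height $\eta$ we have, for all $a$,
\begin{equation}\label{eq:weak}
\|g\|\le\eps\sqrt t,\qquad g_a\le\eps,\qquad H_a\le\eps,\qquad\sum_b\nu_{ab}|G_{bb}|^2\le\eps|c_a| .
\end{equation}
The sum in \eqref{eq:vertical} costs only a factor $O(\log N)$, because its $j$-th term is at most $1/(2^j\eta)$.

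\medskip\noindent\underline{Step 2: halving the height:} Partition each class into fixed \emph{groups} of size between $L$ and $2L$. Choose $J=O(\log N)$ with $2^J\eta\ge N^{10}$. We prove by induction on $\ell\le J$ that \eqref{eq:H} holds at all heights $2^j\eta$ with $j\ge J-\ell$, for every minor obtained by deleting at most $J-\ell$ groups. This uses $N^{O(\log N)}$ instances of \eqref{eq:schur} and \eqref{eq:anti}, and we work on the event that all of them hold. The case $\ell=0$ follows from $\|W\|\le N$.

For the inductive step, let $G$ be the resolvent of the matrix under consideration, and rename the new height $\eta$. By Step 1, \eqref{eq:weak} holds for this matrix and also after deleting any one group $T$. Thus $|c|\ge1/\eps$, and \eqref{eq:schur} gives
\begin{equation}\label{eq:scalar}
\|G_{TT}^{-1}+cI\|\lesssim L^{-7}|c| .
\end{equation}
The Ward identity gives $\sigma^2\|\Psi\|_\Fr^2\le2L\eps^2=o(1)$. By \eqref{eq:ids}, $c_a=(1+o(1))c$ for $a\in T$. This proves the first half of \eqref{eq:H}.

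To bound $F$, we construct a positive test vector. Let $y_a>0$ be the minimum of $\|G_{\cdot T}\|_\Fr^2$ over the groups $T$ in the class of $a$. Fix $a$ and a minimizing group $T$, and put $\tau=40|c|^2y_a$. By \eqref{eq:ids}, $\tau>8\|R\Xi^\top\|^2$. Also
\[
\sum_b\nu_b\|(G-R)e_b\|^2\le4\sigma^2|c|^2\|\Psi\|_\Fr^4=o(\tau).
\]
Combining this with \eqref{eq:anti}, we get $\sum_b\nu_{ab}\min(\|Ge_b\|^2,\tau)\le3\tau$. Over any group in the class of $b$, the truncated squared norms sum to at least $\min(y_b,\tau)$. Groups have size at most $2L$, so
\[
\sum_b\nu_{ab}\min(y_b,\tau)\le6L\tau .
\]
If $\nu_{ab}>12L/t$, then $y_b<\tau$, since otherwise the class of $b$ alone would violate this inequality.

Let $F^+$ keep the entries of $F$ with $\nu_{ab}>12L/t$. We have shown that
\[
\sum_bF^+_{ab}\frac{y_b}{g_b}\le6L\tau g_a\lesssim L\frac{y_a}{g_a}\qquad\text{for all }a .
\]
Since $F^+$ is symmetric and entrywise nonnegative, this implies $\|F^+\|\lesssim L$. The remaining entries satisfy $\|F-F^+\|\le12L\|g\|^2/t\le1$ by \eqref{eq:weak}. Hence $\|F\|\le L^2$, which completes the induction.

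Thus \eqref{eq:weak} holds with overwhelming probability whenever $\eta\ge L^{10}\sigma^2$. This proves \eqref{eq:smooth} at those heights.

\medskip\noindent\underline{Step 3: smaller heights:} Let $\eta<\eta'=L^{10}\sigma^2$ and $z'=E+\ii\eta'$. Then $H_a(z)\le(\eta'/\eta)H_a(z')\le\sigma^2/\eta$. The resolvent and Ward identities give
\[
|G_{bb}(z)-G_{bb}(z')|^2\le\eta'^2\|G(z)e_b\|^2\|G(z')e_b\|^2\le\frac{\sigma^2}\eta\im G_{bb}(z).
\]
Using \eqref{eq:weak} at $z'$ and then \eqref{eq:harnack}, we obtain
\[
\sum_b\nu_{ab}|G_{bb}(z)|^2\le2\eps|c_a(z')|+\frac{2\sigma^2}\eta|c_a(z)|\le\frac{4\sigma^2}\eta|c_a(z)| .
\]
So \eqref{eq:smooth} holds at all heights.

\medskip\noindent\underline{Step 4: the bound on $\Lambda$:} Suppose that $\beta\ge16\kappa$, and that $\Lambda'\le\beta$ holds with overwhelming probability for each fixed $z$ and each deleted pair of twins. We show that $\Lambda\le\beta/2$. Put $\eta'=L^{10}\beta/16\ge L^{10}\sigma^2$.

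First let $\eta\ge\eta'$. Applying \eqref{eq:weak} to the minors shows that every pair of twins satisfies $|c|\ge1/\eps$ and \eqref{eq:scalar}. By \eqref{eq:omega}, $\omega^2\lesssim L^2\beta=o(\eta|c|)$, so \eqref{eq:twin} applies. For a unit vector $v$, each index has a twin $b$ with $|v_b|^2\lesssim1/t$. Therefore $\Lambda\lesssim1/t+L^{-18}\beta=o(\beta)$.

Next let $\eta<\eta'$ and $z'=E+\ii\eta'$. For a unit vector $v\in\Kc(z)$, write
\[
v=G(z')(W-z)v+(z-z')G(z')v .
\]
The first term lies in $\Kc(z')$ and has norm at most $1$. By the Ward identity and \eqref{eq:weak}, the entries of the second have modulus at most $\sqrt{\eta'\eps}=\sqrt\beta/4$. Hence $\Lambda\le\beta/2$ in this case too.

Start from the trivial bound $\beta=1$ and repeat $O(\log N)$ times, until $\beta<16\kappa$. Each repetition deletes two more indices and uses a union bound over at most $N^2$ pairs. We conclude that $\Lambda\lesssim\kappa$ with overwhelming probability. \qed

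\subsection{Proof of Lemma \ref{lem:res} (No resonance)}

Fix $\theta=|z|$ and $\gamma=\Gamma(z)/(2L)=L^2\sqrt{N/s}/\theta\le L^{-13}$. At every height $2^j\eta$ with $j\ge0$, we have $\rho\le L^{-20}/\gamma$. We prove, by downward induction on these heights, that
\begin{equation}\label{eq:im}
\max_{a\in S}\im G_{aa}\le\gamma .
\end{equation}
This is trivial at heights at least $1/\gamma$, so there are $O(\log N)$ steps. Consider a height such that \eqref{eq:im} holds at all larger ones. We rename the corresponding point $z=E+\ii\eta$, keeping $\theta$ and $\gamma$ fixed.

\medskip\noindent\underline{Step 1: twins have nearly equal resolvent entries:} Let $T\subset S$ be a pair. By \eqref{eq:harnack} and \eqref{eq:vertical}, $\im G_{aa}\le2\gamma$ on $S$ and $\|G_{TT}\|\le L\gamma$. Lemma~\ref{lem:smooth} allows us to use \eqref{eq:schur}, so
\[
\frac1{L\gamma}\le\|G_{TT}^{-1}\|\le|c|+O\big(L^3(\sqrt{\rho|c|}+\rho+1)\big).
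\]
This forces $|c|\ge1/(2L\gamma)$. Substituting back into \eqref{eq:schur} gives
\[
\|G_{TT}^{-1}+cI\|\le L^{-6}|c| .
\]
At the original height, these two bounds are the conclusion of the lemma. It remains to prove \eqref{eq:im}.

\medskip\noindent\underline{Step 2: a whole class cannot resonate:} Suppose that $\im G_{aa}>\gamma$ for some $a\in S$. In particular, $\eta<1/\gamma$. Step 1 gives $|G_{aa}-G_{bb}|\lesssim L^{-5}\gamma$ for all $b\in S$, and it gives $|c|\le2/\gamma$ for any pair containing $a$. Since $\sigma^2\|\Psi\|_\Fr^2\le4\gamma\rho=o(1)$, \eqref{eq:ids} yields $|c_a|\lesssim1/\gamma$.

Let $D$ be the diagonal matrix with entries $D_{bb}=\nu_{ab}+1/N$. The Ward identity gives
\[
\|G_{S\cdot}\|_\Fr^2\ge\frac{s\gamma}{2\eta},\qquad\|D^{1/2}G\|_\Fr^2\le\frac{|c_a|+\rho}\eta\lesssim\frac1{\gamma\eta}.
\]
The entries of $W_{S\cdot}D^{-1/2}$ are bounded by $\sqrt N$. Apart from those coming from the diagonal of $W$, they are centered and have variance at most $1$. The matrix Bernstein inequality gives $\|W_{S\cdot}D^{-1/2}\|\lesssim L\sqrt N$ with overwhelming probability.

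Now take squared Frobenius norms in the identity
\[
zG_{S\cdot}=(W_{S\cdot}D^{-1/2})(D^{1/2}G)-I_{S\cdot}\,.
\]
This gives $\theta^2s\gamma/\eta\lesssim L^2N/(\gamma\eta)+N$, and hence $\theta^2s\gamma^2\lesssim L^2N$. But $\theta^2s\gamma^2=L^4N$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:signal} (Signal)}

The matrix $(A-z)^{-1}-G=-GM(A-z)^{-1}$ equals its transpose, has range in $\Kc$, and has norm at most $2/\eta$. Since $w$ is real, the quantity to be bounded is at most $2\|P_\Kc w\|^2/\eta$. It therefore suffices to prove that $|(Wv)_i|^2\lesssim B$ for every unit vector $v\in\Kc$.

Choose a twin $j$ of $i$ with $|v_j|^2\le1/(s-1)$, and put $T=\{i,j\}$. Lemma~\ref{lem:smooth} and \eqref{eq:omega} give $\omega^2\lesssim L^2\kappa$, simultaneously for all choices of $j$.

Suppose first that $|z|<\theta_1$. Lemma~\ref{lem:res} gives $\eta|c|\ge L^{20}\kappa$ and hence \eqref{eq:cond}. By \eqref{eq:twin}, $|v_i|\lesssim s^{-1/2}+\Gamma(z)\omega$. The vector $(W-z)v$ is constant on $S$ and has norm at most $2\theta_1$. Therefore
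\[
|(Wv)_i|\le|z||v_i|+2\theta_1/\sqrt s\lesssim L^4\sqrt{\kappa N/s}.
\]

Suppose next that $|z|\ge\theta_1$. Since $\|W\|\le\theta_1/10$, we have $\|R\Xi^\top\|\le1$, $\omega\le\theta_1/10$ and $\|W_{TT}-\Xi R\Xi^\top\|\le\theta_1/10$. So \eqref{eq:cond} holds with $c=z$, and $\|v_T\|\lesssim s^{-1/2}+\omega/\theta_1$. By \eqref{eq:vt},
\[
(Wv)_T=\Xi\tilde v+(W_{TT}-\Xi R\Xi^\top)v_T,\qquad\|\tilde v\|\le2 .
\]
Hence $|(Wv)_i|\lesssim\omega+\theta_1/\sqrt s$, as required. \qed

\subsection{Proof of Theorem \ref{thm:main} (General case)}\label{sec:main}

The bound on $|G_{ii}|$ in Lemma~\ref{lem:res}, and the bound in Lemma~\ref{lem:signal}, concern functions of $z$ with polynomially bounded Lipschitz constants. By a union bound over a fine grid, they hold up to constants simultaneously for all admissible $z$ with $|z|\le N^{10}$. We may therefore choose $z$ depending on $A$.

\medskip\noindent\underline{Step 1: isolating the noise:} Both estimators have the form $AP$ for a spectral projection $P$ of $A$, and
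\[
AP-M=WP-M(I-P).
\]
In both cases $\|A(I-P)\|\le\theta_1$; for $\Ak$ this holds because $\lambda_{k+1}\le\|W\|$. So $\|M(I-P)\|\le2\theta_1$. Row $i$ of this matrix occurs at least $s$ times, which gives
\begin{equation}\label{eq:bias}
\|(AP)(i)-M(i)\|\le\|Pw\|+2\theta_1/\sqrt s .
\end{equation}
It remains to bound $\|Pw\|$.

\medskip\noindent\underline{Step 2: comparing spectral measures:} Let $\alpha,\tilde\alpha$ be measures on $[-N,N]$ with the same mass, at most $N$. Let $f(z)=\int(x-z)^{-1}d\alpha$, and define $\tilde f$ likewise. Suppose that $N^{-5}\le\eta\le N^9$ and that $|(f-\tilde f)(E+\ii y)|\lesssim B/y$ for $\eta\le y\le N^9$. Then
\begin{equation}\label{eq:shift}
\alpha[E,\infty)\lesssim B\log N+\tilde\alpha(E,\infty)+\int\frac{\eta\,d\tilde\alpha(x)}{|x-E-\ii\eta|}+N^{-7}.
\end{equation}
To prove this, consider
\[
\phi(x)=\frac12+\frac1\pi\arctan\frac{x-E}\eta=\frac12+\frac1\pi\int_\eta^\infty\re\frac1{x-E-\ii y}\,dy .
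\]
It satisfies $\frac12\one(x\ge E)\le\phi(x)\le\one(x>E)+\eta/|x-E-\ii\eta|$. The integral representation bounds $|\int\phi\,d(\alpha-\tilde\alpha)|$ by $O(B\log N+N^{-7})$, where for $y>N^9$ we use $|f-\tilde f|\lesssim N^2/y^2$. This proves \eqref{eq:shift}. The same statement holds for left tails.

Let $\alpha_i$ be the spectral measure of $W$ at $e_i$. The spectral measure of $W$ at $w$ is $x^2d\alpha_i(x)$. Take this as $\tilde\alpha$, and take the spectral measure of $A$ at $w$ as $\alpha$. Lemma~\ref{lem:signal} supplies the hypothesis of \eqref{eq:shift}. With $E=\theta_1$ and $\eta=N^{-5}$, we get
\[
\|\one(|A|\ge\theta_1)w\|^2\lesssim L^3(\kappa+\sigma^2N/s).
\]
Together with \eqref{eq:bias}, this proves both bounds for $\Athr$.

For $\Ak$, choose
\[
E=\min\{\max(\lambda_k,\theta_0),\theta_1\},\qquad\eta=L^{20}\kappa\Gamma(E).
\]
Lemma~\ref{lem:res} and \eqref{eq:vertical} give $H_i(\pm E+\ii\eta)\lesssim\Gamma(E)\log N$. Also $E^2\eta\Gamma(E)=4L^{26}\kappa N/s$. Splitting the integral in \eqref{eq:shift} at $|x|=E$, we obtain
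\begin{equation}\label{eq:reduce}
\|\one(|A|\ge E)w\|^2\lesssim L^{27}\kappa N/s+\int_{|x|>E}x^2\,d\alpha_i(x).
\end{equation}

\medskip\noindent\underline{Step 3: the top of the noise spectrum:} If $E=\theta_1$, the last integral vanishes. Otherwise $E\ge\lambda_k$. Since $\operatorname{rank}M\le k$, at most $2k$ eigenvalues of $W$ then have modulus greater than $E$. We show that the integral is $O(L^{27}\kappa N/s)$.

In case (b), let $x$ be such an eigenvalue and put $y=L^{20}\sigma^2\Gamma(x)$. By Lemma~\ref{lem:res},
\[
x^2\alpha_i(\{x\})\le x^2y\im G_{ii}(x+\ii y)\lesssim L^{26}\sigma^2N/s .
\]
Summing over at most $2k$ eigenvalues gives the claim.

In case (a), let $W'$ be the minor with $i$ deleted, $R$ its resolvent, and $\xi$ the deleted row without its diagonal entry. Let $Q$ project onto the $\min(2k,N-1)$ eigenvectors of $W'$ with the largest eigenvalue moduli. By \eqref{eq:bern}, $\|Q\xi\|^2\lesssim L^2\kappa$. By interlacing, the spectrum of $W'$ on $\ker Q$ lies in $[-E,E]$.

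Compress $W$ to $\operatorname{span}(e_i)\oplus\ker Q$, and let $\tilde\alpha_i$ be the spectral measure of the compression at $e_i$. By interlacing again, $\tilde\alpha_i$ has at most one atom on each side of $[-E,E]$. Its Stieltjes transform $\tilde f$ satisfies
\[
1/\tilde f-1/G_{ii}=\xi^\top QRQ\xi .
\]
Let $E\le|x|\le\theta_1$ and $L^{20}\kappa\Gamma(x)\le y\le N^9$. At $x+\ii y$, the right side is $O(L^2\kappa/y)=o(1/\Gamma(x))$. Lemma~\ref{lem:res} therefore gives
\[
|\tilde f|\lesssim\Gamma(x),\qquad|\tilde f-G_{ii}|\lesssim L^2\kappa\Gamma(x)^2/y .
\]
The first bound shows that an atom of $\tilde\alpha_i$ at $x$ has mass $O(L^{20}\kappa\Gamma(x)^2)$. Now apply \eqref{eq:shift} to $\alpha_i$ and $\tilde\alpha_i$, at level $x$ and height $L^{20}\kappa\Gamma(x)$, bounding its integral as in \eqref{eq:vertical}. For $E\le x\le\theta_1$ this gives
\[
\alpha_i[x,\infty)\lesssim L^{20}\kappa\Gamma(x)^2\log N\lesssim\frac{L^{26}\kappa N\log N}{sx^2},
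\]
and the same holds for the left tail. Summing over $O(\log N)$ dyadic values of $x$ proves the claim.

\medskip\noindent\underline{Step 4: small eigenvalues:} If $\lambda_k\ge\theta_0$, then $P\preceq\one(|A|\ge E)$, so \eqref{eq:bias} and \eqref{eq:reduce} finish the proof. This covers case (b).

In case (a) with $\lambda_k<\theta_0$, we have $E=\theta_0$. Put $P_0=\one(|A|<\theta_0)$. Column $i$ of $P_0M$ occurs at least $s$ times, so
\[
\|P_0w\|\le\|P_0Ae_i\|+\|P_0Me_i\|\le\theta_0+(\theta_0+\|W\|)/\sqrt s\lesssim L^{15}\sqrt{N/s}.
\]
Since $\kappa\ge1$ in case (a), adding the square of this bound to \eqref{eq:reduce} gives $\|Pw\|^2\lesssim L^{30}\kappa N/s$. \qed

\subsection{Proof of Theorem \ref{thm:lower} (Tightness)}

Let the clusters be $S=U_1,U_2,\dots,U_k$. Put $\tau=\delta\sigma k/\sqrt N$, where $\delta>0$ is a small constant chosen last. An edge with an endpoint in $S$ has probability $\sigma^2$. An edge between $U_r$ and $U_{r'}$, with $r,r'\ge2$, has probability $\tau(r+r')\le2\delta\sigma^2/\sqrt{\log N}$. Then $\Delta=\tau\sqrt{N-s}\asymp\delta\sigma k$, as required. The range of $M$ lies in a three-dimensional space $\mathcal V$ that contains $\one_S$.

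A symmetric matrix with independent centered entries bounded by $1$, and with row variance sums at most $d$, has norm $O(\sqrt{d+\log N})$ with high probability \cite{bvh}. Hence
\[
\|W\|\lesssim\sigma\sqrt N,\qquad\|W_{S^cS^c}\|\lesssim(k^{-2}+o(1))\sigma\sqrt N .
\]
The argument for \eqref{eq:lamk}, applied in $S$, gives $\lambda_k\ge\sigma\sqrt N/2$ with high probability.

\medskip\noindent\underline{Step 1: two distant rows in one cluster:} Let $Q$ project onto the vectors that are supported on $S$ and have sum zero. The range of the rank-$k$ projection $P$ contains at least $k-4$ orthonormal vectors $v$ that are orthogonal to $\mathcal V$ and to $W\one_S$. For each of them, $Av=Wv$, and the restrictions of $v$ and $Av$ to $S$ are $Qv$ and $QAv$. Therefore
\[
\lambda_k\le\|Av\|\le\|QAv\|+\|W\|\|Qv\|+\|W_{S^cS^c}\| .
\]
For large $k$, the last term is at most $\lambda_k/2$. Square, sum over $v$, and use $\|QP\|_\Fr\le\|Q\Ak\|_\Fr/\lambda_k$. This gives
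\[
\frac1{2s}\sum_{a,b\in S}\|\Ak(a)-\Ak(b)\|^2=\|Q\Ak\|_\Fr^2\gtrsim k\sigma^2N .
\]
So two rows in $S$ are at distance at least $c_0\sigma k$, for an absolute constant $c_0>0$.

\medskip\noindent\underline{Step 2: two close rows in different clusters:} The matrix $\Ak-M$ has rank at most $2k$ and norm at most $2\|W\|$. Thus $\|\Ak-M\|_\Fr^2\lesssim k\sigma^2N$. Match the vertices of $U_2$ with those of $U_3$, those of $U_4$ with those of $U_5$, and so on. By averaging, both rows of some matched pair have error $O(\sigma\sqrt k)$. Their distance is at most $\delta\sigma k+O(\sigma\sqrt k)$. This is less than $c_0\sigma k$ when $\delta\le c_0/2$ and $k$ is large, so $\Ak$ does not separate the clusters. \qed

\begin{thebibliography}{99}
\small
\bibitem{abbe} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 48, 2020.
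\bibitem{aek} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Universality for general Wigner-type matrices. \emph{Probab. Theory Related Fields}, 169, 2017.
\bibitem{qve} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.}, 261, 2019.
\bibitem{bvh} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.
\bibitem{bgk} F. Benaych-Georges and A. Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055, 2016.
\bibitem{cai} C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.}, 49, 2021.
\bibitem{decouple} V. de la Pe\~na and S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. \emph{Ann. Probab.}, 23, 1995.
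\bibitem{holland} P. Holland, K. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 5, 1983.
\bibitem{loffler} M. L\"offler, A. Y. Zhang and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. \emph{Ann. Statist.}, 49, 2021.
\bibitem{mao} X. Mao and J. Zhang. On the power of SVD in the stochastic block model. \emph{NeurIPS}, 2023.
\bibitem{mcsherry} F. McSherry. Spectral partitioning of random graphs. \emph{FOCS}, 2001.
\bibitem{mitra} P. Mitra. \emph{Clustering algorithms for random and pseudo-random structures}. PhD thesis, Yale University, 2008.
\bibitem{mukherjee} C. S. Mukherjee and J. Zhang. Detecting hidden communities by power iterations with connections to vanilla spectral algorithms. \emph{SODA}, 2024.
\bibitem{neumann} S. Neumann. Bipartite stochastic block models with tiny clusters. \emph{NeurIPS}, 2018.
\bibitem{qing} H. Qing. Exact community recovery in bipartite networks. arXiv:2609.12445, 2026.
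\bibitem{rv} M. Rudelson and R. Vershynin. Delocalization of eigenvectors of random matrices with independent entries. \emph{Duke Math. J.}, 164, 2015.
\bibitem{seif} M. Seif and Y. Chen. Clustering mixtures of discrete distributions: a note on Mitra's algorithm. arXiv preprint, 2024.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{vu} V. Vu. A simple SVD algorithm for finding hidden partitions. \emph{Combin. Probab. Comput.}, 27, 2018.
\end{thebibliography}

\end{document}
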